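# The Privacy Noise Removes the Logarithm in Straggler-Resilient Learning on a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the skipping scheme of Yakimenka, Weng, Lin, Rosnes, and Kliewer, a token travels along a fixed or randomized ring of $n$ nodes, takes a noisy projected subgradient step at every node that answers before a timeout, and skips the others. Their guarantee for the final token after $h$ hops is $O(\log h/\sqrt h)$. We prove that the same algorithm, under the same assumption, converges at the rate $O(1/\sqrt h)$. The result includes the fixed ring without skipping, which they left open. If the noise level is at least four times the Lipschitz constant and the learning rate is held constant over doubling numbers of rounds, we also determine the worst-case error in dimension $d$, in all parameters, up to a factor $O(\log(d+n))$.

## I. Introduction

Sequential decentralized learning passes a model, called the token, from node to node. Each node updates it on private data and adds Gaussian noise. Cyffers and Bellet [1] showed that the limited view of the nodes amplifies differential privacy. Yakimenka *et al.* [2] added stragglers: a node that misses a timeout, which happens with probability $p$, is skipped. Their convergence theorem [2, Thm. 1] concerns the last token and has order $\log h/\sqrt h$, the rate of Shamir and Zhang [3] for stochastic gradient descent.

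That logarithm is often unavoidable. It is necessary in high dimension for the learning rate $1/\sqrt h$ [4]. It can be removed when the horizon is known [5], [6], but no schedule independent of the horizon beats $\sqrt{\log h/h}$ uniformly in the dimension [7]. Koren and Segal [8] asked what happens in fixed dimension. For constant learning rates, Beretta *et al.* removed the logarithm for exact subgradients [9] and for additive independent and identically distributed (i.i.d.) noise on the line [10]. They also showed that general bounded noise costs a factor $\log h/\log\log h$ in every fixed dimension $d\ge2$ [11]. With decreasing rates on an unbounded domain, the logarithm appears already for $d=1$ [12].

The closest positive result is due to Cesari and Colomboni [13, Thm. 3]. For i.i.d. convex $k$-Lipschitz losses, initial distance $D$, and a constant rate $\eta$, they bound the last-iterate error by $O\big(D^2/(\eta h)+\eta k^2d^2/\log(\mathrm ed)\big)$. The skipping scheme has neither i.i.d. sampling nor a constant rate. For nonsmooth losses sampled without replacement, Liu and Zhou [14] obtain $n^{1/4}/\sqrt h$ up to logarithms with the rate $1/\sqrt h$.

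Our results are the following.

- For the unmodified algorithm of [2], with either ring, any noise level $\sigma>0$, and any $0\le p<1$, the error is $O(1/\sqrt h)$ (Theorem 1). The constant is polynomial in the problem parameters.
- For $\sigma\ge4k$ and a rounded learning rate that needs no horizon, the factor replacing $\log h$ is only $O(\log(d+n))$ (Theorem 2). This holds in every dimension, and may be compared with the factor $d^2/\log d$ in [13].
- Theorem 2 is tight up to that factor (Proposition 1). In particular, the leading term is linear in $n$ on the fixed ring, while on the randomized ring it depends on $n$ at most logarithmically.

## II. Preliminaries

### A. Notation

Norms are Euclidean and logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line; indexed constants are fixed. For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. We repeatedly use that a binomial variable $U$ satisfies $\mathbb E[1/(1+U)]\le1/\mathbb EU$.

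### B. Definitions and Assumptions

**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter at most $D$. Each node $v\in\{1,\dots,n\}$ holds a convex loss $f_v$ on $\mathcal W$, with a fixed measurable choice of subgradients satisfying $\|\nabla f_v\|\le k$.

This is the setting of [2, Thm. 1]. Smoothness is not assumed.

### C. System Model

The token makes $h$ hops, where $h$ is a multiple of $n$. A *round* consists of $n$ hops and visits every node once. In **Skip-Ring** the order is always $1,\dots,n$. In **Skip-Rand-Ring** it is a fresh uniform permutation in each round. Independently at each hop, the node answers in time with probability $q=1-p\in(0,1]$.

## III. Empirical Risk Minimization

The goal is to minimize $f=\frac1n\sum_vf_v$ over $\mathcal W$. We subtract a constant so that $\min_{\mathcal W}f=0$. The token starts at $\tau_0=0$. A skipped node leaves it unchanged, and a node $v$ that answers performs
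$$\tau\leftarrow\Pi_{\mathcal W}\big(\tau-\eta(\nabla f_v(\tau)+N)\big),\qquad N\sim\mathcal N(0,\sigma^2I_d),$$
with fresh noise. We write $\tau_h$ for the final token. For a parameter $\zeta>0$ we consider two learning rates.

- The **original rule** of [2] uses $\eta=\zeta/\sqrt i$ at the $i$-th update.
- The **dyadic rule** uses $\eta=\zeta/\sqrt{qn\,2^{\lfloor\log_2r\rfloor}}$ throughout round $r$.

The second rule replaces the update counter by its mean $qnr$ and rounds $r$ down to a power of two. Neither rule depends on $h$.

## IV. Convergence Analysis

**Theorem 1.** *Let Assumption 1 hold, let $\sigma>0$ and $0\le p<1$, and put $G^2=d\sigma^2+nk^2$ and $\Gamma=G^2/\sigma^2$. With the original rule, both schemes satisfy*
$$\mathbb Ef(\tau_h)\le\frac C{\sqrt{qh}}\left(\frac{D^2}\zeta+\zeta G^2\min\Big\{\log\Big(2+\frac hn\Big),\ d\,\Gamma\log^3(2\Gamma)\Big\}\right)=O\Big(\frac1{\sqrt h}\Big).$$

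*Proof:* See Appendix A. ∎

The proof examines the run at geometrically shrinking distances from its end. The objective can rise at each of these scales, which is the source of the logarithm in [3]. The noise, however, drives the token away from the boundary of a sublevel set, one direction at a time. As a result, all but polynomially many scales can be crossed at a small total cost.

**Theorem 2.** *Let Assumption 1 hold, and let $\sigma\ge4k$ and $0\le p<1$. Put*
$$G_*^2=\begin{cases}d\sigma^2+qnk^2&\text{for Skip-Ring},\\ d\sigma^2&\text{for Skip-Rand-Ring}.\end{cases}$$
*With the dyadic rule,*
$$\mathbb Ef(\tau_h)\le\frac C{\sqrt{qh}}\left(\frac{D^2}\zeta+\zeta G_*^2\log(2+d+qn)\right).$$

*Proof:* See Appendix B. ∎

Here the noise makes the last token close in law to many earlier ones, so that it inherits the guarantee for their average. The calibration $\sigma=k\sqrt{8\log(1.25/\delta)}/\varepsilon$ of [2] gives $\sigma\ge4k$ whenever $\varepsilon^2\le\frac12\log(1.25/\delta)$. The parameters $\varepsilon=1$, $\delta=10^{-6}$ used there give $\sigma\approx10.6k$.

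**Proposition 1.** *Fix $d,n,p,k,D,\zeta$ and $\sigma\ge4k$, either scheme, and either rule. Let $\mathcal E(h)$ be the supremum of $\mathbb Ef(\tau_h)$ over all instances satisfying Assumption 1. Then*
$$\liminf_{h\to\infty}\sqrt{qh}\;\mathcal E(h)\ge c\,\big(D^2/\zeta+\zeta G_*^2\big).$$

*Proof:* See Appendix C. ∎

**Remark 1.** The explicit bound in [2, Thm. 1] has no $n$ in its leading term. For Skip-Ring it cannot hold as stated. Fix $0<p<1$ and all other parameters, and take $h=n^{10}$. That bound is then $O(\log n/\sqrt h+n^{5/2}/h)$, whereas (17) below gives an instance with error $\Omega(n/\sqrt h)$. The argument in [2] uses the marginal law of the next node where its conditional law given the token is needed. Our proofs do not rely on it, and Theorem 1 implies the asymptotic claim of [2].

## V. Privacy and Latency

Theorem 1 leaves the algorithm untouched, so it does not affect the privacy analysis of [2]. Under the dyadic rule, each update is still a Gaussian mechanism with sensitivity $2k$ and noise level $\sigma$. The amplification bound [2, Thm. 3] depends on the learning rate, and we do not rederive it for that rule.

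If a hop takes time $\bar t$ on average, the expected latency is $\ell=h\bar t$, and the factor $1/\sqrt{qh}$ in our bounds equals $\sqrt{\bar t/(q\ell)}$. This supports the proposal in [2, Lem. 2] to choose the timeout that minimizes $\bar t/q$.

## VI. Conclusion and Future Work

The last token of the skipping scheme converges at the rate $1/\sqrt h$ on both rings. We do not claim that the polynomial constant in Theorem 1 is sharp. It remains open whether Theorem 2 holds for the original rule, and whether its factor $\log(2+d+qn)$ is needed.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

For $x\in\mathcal W$ and $\lambda>0$, define the Moreau envelope
$$F_\lambda(x)=\min_{y\in\mathcal W}\Big\{f(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}.$$
Let $\operatorname{prox}_\lambda x$ be the minimizer and $g_\lambda(x)=(x-\operatorname{prox}_\lambda x)/\lambda$. We use these standard facts.

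- **(E1)** $g_\lambda(x)$ is a subgradient of $f$ on $\mathcal W$ at $\operatorname{prox}_\lambda x$. Hence $f(x)-f(\operatorname{prox}_\lambda x)\ge\lambda\|g_\lambda(x)\|^2$ and $\|g_\lambda(x)\|\le k$.
- **(E2)** $\lambda\mapsto F_\lambda(x)$ is convex, with derivative $-\|g_\lambda(x)\|^2/2$.
- **(E3)** $f(x)-\lambda k^2/2\le F_\lambda(x)\le\min\{f(x),D^2/(2\lambda)\}$, and $F_{\lambda/\theta}\le\theta F_\lambda$ for $\theta\ge1$.

The first lemma is a noisy version of the cycle inequality of Nedić and Bertsekas [15].

**Lemma 1.** *Let $x_0,\dots,x_m$ arise from updates at fixed nodes $u_1,\dots,u_m$ with fixed rates $\eta_i\le\eta$ and noises $N_i$. Put $\psi(y)=\sum_i\eta_i(f_{u_i}(y)+\langle N_i,y\rangle)$. There is a random variable $S\ge0$ such that, for all $y\in\mathcal W$,*
$$\|x_m-y\|^2\le\|x_0-y\|^2+2(\psi(y)-\psi(x_0))+S,$$
*and $\mathbb E\mathrm e^{\lambda S}\le\exp\big(30\lambda m\eta^2(mk^2+d\sigma^2)\big)$ for $0\le\lambda\le1/(120m\eta^2\sigma^2)$.*

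*Proof:* Let $S_0=0$ and
$$S_i=S_{i-1}+2\eta_ik\|x_{i-1}-x_0\|+2\eta_i\langle N_i,x_0-x_{i-1}\rangle+2\eta_i^2(k^2+\|N_i\|^2).$$
Nonexpansiveness of the projection, convexity, and Lipschitz continuity give the inequality for the first $i$ updates with error $S_i$. Taking $y=x_0$ shows $\|x_i-x_0\|^2\le S_i$. Therefore $2\eta_ik\|x_{i-1}-x_0\|\le S_{i-1}/m+m\eta^2k^2$.

For $\lambda\le1/(16m\eta^2\sigma^2)$, Cauchy–Schwarz and the Gaussian and chi-squared moment generating functions now give
$$\mathbb E\mathrm e^{\lambda S_i}\le\mathrm e^{4\lambda\eta^2(mk^2+d\sigma^2)}\,\mathbb E\mathrm e^{\lambda(1+2/m)S_{i-1}}.$$
Iterate, using $(1+2/m)^m\le\mathrm e^2$, and take $S=S_m$. ∎

### B. Reduction to Blocks

Condition on the number of updates in each round, and let $H$ be their total. The rounds remain independent, the rates become deterministic, and the updating nodes of each round form a uniform subset of the given size.

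Assume $H\ge8n$. Going backward from the end, group whole rounds into blocks of between $n$ and $2n$ updates, and keep the last $T=\lfloor H/(4n)\rfloor$ blocks. With $\eta=\zeta/\sqrt H$, their rates lie in $[\eta,\sqrt2\eta]$ and vary by at most $C\eta/T$ within a block.

Measure lengths in units of $\eta\sqrt nG$ and losses in units of $\eta G^2$. In these units
$$\eta=1/n,\qquad k\le1,\qquad nk^2+d\sigma^2=n,\qquad\sigma^2=n/\Gamma.$$
Let $Y_0,\dots,Y_T$ be the tokens at the block boundaries. They form a Markov chain, and $\mathbb E_s$ denotes expectation given the past up to $Y_s$.

Let $a_b\in[1,3]$ be the sum of the rates in block $b$, let $\psi_b$ be its function from Lemma 1, and put
$$\Delta_b(y,x)=\psi_b(y)-\psi_b(x)-a_b(f(y)-f(x)).$$
Lemma 1 gives, for all $y\in\mathcal W$,
$$\|Y_{b+1}-y\|^2\le\|Y_b-y\|^2+2a_b(f(y)-f(Y_b))+2\Delta_b(y,Y_b)+S_b,\tag{1}$$
with $S_b\ge0$ and $\mathbb E_b\mathrm e^{\lambda S_b}\le\mathrm e^{240\lambda}$ for $0\le\lambda\le1/480$.

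For fixed $x\ne y$, the variables $\Delta_b(y,x)/\|y-x\|$ are independent over $b$. Each is the sum of two independent parts:

- a variable bounded by $6$ whose mean is at most $C/T$ in absolute value (the mean would vanish if the rates in the block were equal);
- a centered Gaussian with variance in $[1/\Gamma,4/\Gamma]$.

**Lemma 2.** *Let $0\le s<t\le T$ and $m=t-s$.*

*(a) For $1/4\le\mu\le T$, we have $\mathbb E_s\exp\big(c_0[F_\mu(Y_t)-F_{\mu+m}(Y_s)]\big)\le(2+m/\mu)^C$.*

*(b) For $m/2\le\lambda\le T$, we have $\mathbb E_s\|Y_t-Y_s\|^2\le C\lambda\big(1+\lambda\|g_\lambda(Y_s)\|^2\big)$.*

*(c) If $m\ge C_1\Gamma$ and $y\in\mathcal W$ is determined at time $s$, then with conditional probability at least $1/4$,*
$$\langle Y_t-Y_s,y-Y_s\rangle\ge\tfrac14\sqrt{m/\Gamma}\,\|y-Y_s\|-Cm\big(1+f(y)+f(Y_s)\big).$$

*Proof:* (a) For $s\le b<t$, put $\lambda=\mu+t-b-1\le2T$, $y=\operatorname{prox}_\lambda Y_b$, and $g=g_\lambda(Y_b)$. By (1), (E1), and (E2),
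$$F_\lambda(Y_{b+1})-F_{\lambda+1}(Y_b)\le-\tfrac12\|g\|^2+\frac{\Delta_b(y,Y_b)}\lambda+\frac{S_b}{2\lambda}.$$
Since $\|y-Y_b\|/\lambda=\|g\|\le1$, Hoeffding's lemma gives
$$\mathbb E_b\mathrm e^{2c_0\Delta_b(y,Y_b)/\lambda}\le\exp(Cc_0/T+Cc_0^2\|g\|^2).$$
For small $c_0$, Cauchy–Schwarz bounds the conditional mean of the exponential of $c_0$ times the increment by $\mathrm e^{C/\lambda}$. Multiply over $b$.

(b) Put $y=\operatorname{prox}_\lambda Y_s$ and $g=g_\lambda(Y_s)$. By (E1), $f(y)-f(Y_b)\le\|g\|\|Y_b-y\|$. Thus (1) and Young's inequality give
$$\mathbb E_b\|Y_{b+1}-y\|^2\le(1+1/\lambda)\|Y_b-y\|^2+C(1+\lambda\|g\|^2).$$
Iterate at most $2\lambda$ times, starting from $\|Y_s-y\|=\lambda\|g\|$.

(c) Sum (1), splitting $\Delta_b(y,Y_b)=\Delta_b(y,Y_s)+\Delta_b(Y_s,Y_b)$. With $\Delta=\sum_b\Delta_b(y,Y_s)$ we obtain
$$\|Y_t-y\|^2\le\|Y_s-y\|^2+2\sum_ba_b\,(f(y)-f(Y_s))+2\Delta+S,$$
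where
$$S=\sum_b\big[2a_b(f(Y_s)-f(Y_b))+2\Delta_b(Y_s,Y_b)+S_b\big]$$
does not depend on $y$. Taking $y=Y_s$ shows $S\ge0$. Since $\|Y_{b+1}-Y_b\|^2\le S_b$, we have $\mathbb E_s\|Y_b-Y_s\|\le CT$, and hence $\mathbb E_sS\le Cm(1+f(Y_s))$. Expanding the square gives
$$\langle Y_t-Y_s,y-Y_s\rangle\ge-3mf(y)-\Delta-S/2.$$

The case $y=Y_s$ is trivial. Otherwise, $\Delta/\|y-Y_s\|$ is a sum of independent variables, with mean at most $C$ and variance $\varsigma^2\ge m/\Gamma$. Each summand has third absolute central moment at most $C$ times its variance. By the Berry–Esseen theorem, the distribution function of the standardized sum is within $C/\varsigma$ of the normal one. For large $C_1$, the sum is therefore at most $-\varsigma/4$ with probability at least $0.3$. By Markov's inequality, $S\le20\,\mathbb E_sS$ with probability at least $0.95$. ∎

### C. Main Part of the Proof

Let $B$ be the least number $B\ge1$ such that
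$$\mathbb E[f(Y_t)\mid Y_s=x]\le4F_{t-s}(x)+B\qquad\text{for all }s<t\le T,\ x\in\mathcal W.\tag{2}$$
It is finite because $f$ is bounded. Put $\Lambda=d\,\Gamma\log(3d)$. We bound $B$ in terms of its own logarithm.

**Lemma 3.** *There is an absolute constant $C_2$ such that, whenever $L\ge\max\{1,\,4F_{t-s}(x),\,C_2\Lambda\log^2(2BL)\}$,*
$$\Pr[f(Y_t)>L\mid Y_s=x]\le L^{-2}.$$

*Proof:* The constant $C_2$ is chosen last. In particular, $L$ is large and $d\le\Gamma\le L$. If $t-s=1$, apply Lemma 2(a) with $\mu=1$ and (E3). Assume now that $t-s\ge2$.

**Scales.** Set
$$\bar L=(BL)^5,\qquad M=\lceil\bar L^4\rceil,\qquad\iota=\bar L/M,\qquad\delta_0=1/(2\sqrt d),\qquad\Xi=C_3\log M.$$
Let $T_j=M^{4j}$, and let $J\ge0$ be the largest index with $2T_J\le t-s$. For $0\le j\le J$ define
$$Z_j=Y_{t-T_j},\qquad v_j=F_{T_j/2}(Z_j),\qquad v_j'=F_{T_j/4}(Z_j),\qquad\gamma_j=\tfrac{T_j}2\|g_{T_j/2}(Z_j)\|^2.$$
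Time runs forward as $j$ decreases. By (E2),
$$v_j+\gamma_j/4\le v_j'.\tag{3}$$
Define the sublevel set and its magnifications by
$$K=\{y\in\mathcal W:f(y)\le\bar L\},\qquad\rho_j=M\sqrt{T_j},\qquad K_j=(K-Z_j)/\rho_j.$$

**Moves.** A *move* passes from an index $j$ to an index $j'<j$ chosen from the past up to $Z_j$. It is a *unit move* if $j'=j-1$. Call it *regular* if

1. $Z_{j'}\in K$;
2. $\|Z_{j'}-Z_j\|\le\bar L\sqrt{T_j}=\iota\rho_j$;
3. in the case of a unit move, $v_{j'}'\le v_j+\Xi$.

Suppose $v_j'\le L$, so that $\gamma_j\le4L$. Apply Markov's inequality to (2), Lemma 2(b), and Lemma 2(a), respectively. For a suitable $C_3$, the three conditions fail with conditional probabilities at most $(4L+B)/\bar L$, $CL/\bar L^2$, and $1/M$. These sum to at most $6L^{-4}$. In the same way, using $F_{(t-s)/2}(x)\le L/2$, except with probability $6L^{-4}$ we have
$$Z_J\in K,\qquad v_J'\le L/2+\Xi.\tag{4}$$

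Regular moves from a point $Z_j\in K$ have two geometric properties. If $w\in K_j$, then $K_{j'}$ contains $0$ and $(\rho_j/\rho_{j'})\big(w+(Z_j-Z_{j'})/\rho_j\big)$. By convexity,
$$\operatorname{dist}(e,K_{j'})\le\operatorname{dist}(e,K_j)+\iota\qquad\text{for all }e\in\mathbb R^d.\tag{5}$$
For a unit move, put $z=(Z_{j-1}-Z_j)/\sqrt{T_j}$. Then $K_{j-1}$ contains $0$, $M^2(w-z/M)$, and $-Mz$. Hence
$$w-z/M-\vartheta z\in K_{j-1}\qquad\text{for all }w\in K_j,\ 0\le\vartheta\le1.\tag{6}$$

**Choice of moves.** Assume (4) and start at $J$. We stop on reaching index $0$, after an irregular move, or after $N_0=\lfloor L/(4\Xi)\rfloor$ moves. We will check inductively that every regular move below, unit or not, satisfies
$$v_{j'}'\le v_j+\Xi.\tag{7}$$
By (3), (4), and (7), the indices reached by regular moves satisfy
$$v_j'\le\tfrac34L+\Xi\le L-\Xi-1,\qquad\sum\gamma_j\le4L.\tag{8}$$

The moves are arranged in phases $l=0,1,\dots,d$. Phase $l$ begins at an index $j$ with orthonormal vectors $e_1,\dots,e_l$ such that
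$$\operatorname{dist}(\pm e_i,K_j)\le\delta_0,\qquad i\le l.\tag{9}$$

Let $P$ be the orthogonal projection onto their span. Every unit vector in the span has inner product at least $2\delta_0$ with some $\pm e_i$. Comparing support functions, (9) implies that $PK$ contains the ball $\mathcal U$ in the span with center $PZ_j$ and radius $\delta_0\rho_j$.

For $y\in K$, let $\omega(y)$ be the diameter of the fiber $\{y'\in K:Py'=Py\}$, and write $\omega=\omega(Z_j)$. If $y,y'\in K$ are within $3\iota\rho_j$ of $Z_j$, then $2Py'-Py\in\mathcal U$. Average the fiber of $y$ with a point of $K$ that projects to $2Py'-Py$. This shows
$$\omega(y')\ge\omega(y)/2.\tag{10}$$
The phase has three steps.

*Step 1: jump.* Let $j_1=\min\big(j,\min\{i\ge0:T_i\ge\omega^2\}\big)$. If $j_1<j$, move to $j_1$. We verify (7) for this move when it is regular.

The function $\varphi(u)=\min\{f(y):y\in\mathcal W,\ Py=u\}$ is convex and takes values in $[0,\bar L]$ on $\mathcal U$. It is therefore $2\bar L/(\delta_0\rho_j)$-Lipschitz on the concentric ball of half the radius. The point $y=\operatorname{prox}_{T_j/2}Z_j$ satisfies $f(y)\le v_j$ and $\|y-Z_j\|\le\sqrt{LT_j}\le\iota\rho_j$. Thus
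$$\varphi(PZ_{j_1})\le v_j+4\iota\bar L/\delta_0\le v_j+1.$$
A minimizer defining $\varphi(PZ_{j_1})$ lies in $K$. By (10) it is within $2\omega$ of $Z_{j_1}$. Consequently
$$v_{j_1}'\le v_j+1+8\omega^2/T_{j_1}\le v_j+9\le v_j+\Xi.$$

*Step 2: find a new direction.* Unless we have stopped, $j_1\ge1$ and $T_{j_1-1}<\omega^2$. Make two unit moves, to $j_2=j_1-2$. By (10), the fiber of $Z_{j_2}$ contains a point at distance at least $\omega/4\ge\rho_{j_2}$ from $Z_{j_2}$. So $K_{j_2}$ contains a unit vector $e_{l+1}$ orthogonal to $e_1,\dots,e_l$.

*Step 3: reach the opposite direction.* Make unit moves until the current index $j$ satisfies $\operatorname{dist}(-e_{l+1},K_j)\le\delta_0/2$. Then begin phase $l+1$.

Property (9) is maintained by (5), since there are fewer than $L$ moves and $L\iota\le\delta_0/4$. In phase $d$ we have $\omega=0$, so Step 1 leads to index $0$. Hence there are at most $3(d+1)$ moves outside Step 3, and Step 3 is executed at most $d$ times.

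**Progress in Step 3.** The following update is a perceptron-type relaxation. Consider a move from $j$ in Step 3, and write $e=e_{l+1}$ and $r_j=\operatorname{dist}(-e,K_j)\in(\delta_0/2,1]$. Let $w$ and $w^+$ be the points of $K_j$ nearest to $-e$ and $e$. By (5), $\|w^+-e\|\le L\iota$. Put $\bar w=(w+w^+)/2\in K_j$.

Call the move *successful* if
$$\langle z,\bar w\rangle\ge\frac{\|\bar w\|}{8\sqrt\Gamma}-C\iota\qquad\text{and}\qquad\|z\|^2\le C_4(1+\gamma_j).$$
Apply Lemma 2(c) with $y=Z_j+\rho_j\bar w\in K$, and Lemma 2(b). For a suitable $C_4\ge1$, success has conditional probability at least $1/5$.

For a regular successful move, $\|2\bar w-(e+w)\|\le L\iota$ and $\|z\|\le\bar L$ give
$$\langle z,e+w\rangle\ge\frac{r_j}{8\sqrt\Gamma}-CL\bar L\iota\ge\frac{r_j}{16\sqrt\Gamma}.$$
Use (6) with $\vartheta=r_j/\big(16\sqrt\Gamma\,C_4(1+\gamma_j)\big)$. This yields
$$r_{j-1}\le\|e+w-\vartheta z\|+\iota\le r_j\exp\Big(-\frac c{\Gamma(1+\gamma_j)}\Big)+\iota.$$
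For the other regular moves, (5) gives $r_{j-1}\le r_j+\iota$. Before the last move of an execution of Step 3 we still have $r_j>\delta_0/2$, while the accumulated additive errors are at most $\delta_0/4$. So the successful moves of one execution satisfy $\sum1/(1+\gamma_j)\le1+C\Gamma\log(4/\delta_0)$. Over all executions,
$$\sum_{\text{successful}}\frac1{1+\gamma_j}\le C\Lambda.\tag{11}$$

**Counting.** Suppose that $N_0$ regular moves are made. For large $C_2$, at least $N_0/2$ of them belong to Step 3. By the Azuma–Hoeffding inequality, outside an event of probability $\mathrm e^{-cN_0}\le L^{-3}$, at least $N_0/20$ are successful. Cauchy–Schwarz, (8), and (11) then give
$$(N_0/20)^2\le C\Lambda(N_0+4L).$$
This implies $L\le C\Lambda\log^2(2BL)$, which is false for large $C_2$.

Thus, except with probability $CL^{-3}$, index $0$ is reached by regular moves, and $v_0\le L-\Xi-1$. Finally, $Z_0=Y_{t-1}$. Lemma 2(a) with $\mu=1$ and (E3) give $f(Y_t)\le v_0+\Xi+\frac12\le L$, except with probability $1/M$. The total failure probability is at most $L^{-2}$. ∎

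Lemma 3 applies to all $L\ge\max\{4F_{t-s}(x),\,C\Lambda\log^2(2B\Lambda)\}$. Integrating the tail and using the minimality of $B$, we get $B\le C\Lambda\log^2(2B\Lambda)$. Therefore
$$B\le C\Lambda\log^2(2\Lambda)\le Cd\,\Gamma\log^3(2\Gamma).$$
Lemma 2(a) and Jensen's inequality also give $\mathbb E_0f(Y_T)\le F_T(Y_0)+C\log(2+T)$.

Let $\Psi$ be the minimum in the statement of Theorem 1. Using (2) and $F_T\le D^2/(2T)$, and returning to the original units, the conditional expected error is at most
$$\frac C{\sqrt{H+1}}\Big(\frac{D^2}\zeta+\zeta G^2\Psi\Big).$$
For $H<8n$ the same bound follows from $f\le kD$ and the arithmetic–geometric mean inequality. Since $H$ is binomial with mean $qh$, we have $\mathbb E(H+1)^{-1/2}\le(qh)^{-1/2}$, which completes the proof. ∎

## Appendix B: Proof of Theorem 2

Until the final paragraph, the rate $\eta$ is constant, $\sigma\ge4k$, and the token starts at a fixed point $x$ at the beginning of a round.

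### A. Preliminaries

A *step* means a round for Skip-Ring and a hop for Skip-Rand-Ring. Let $\nu$ be the expected number of updates per step, so that $\nu=qn$ or $\nu=q$, respectively. Let $X_t$ be the token after $t$ steps, and put
$$a=\eta\nu,\qquad\kappa=16\eta G_*^2,\qquad\phi_t=\mathbb Ef(X_t).$$

**Lemma 4.** *If $y\in\mathcal W$ is deterministic, or $y=X_s$ with $s\le t$, then*
$$\mathbb E\|X_{t+1}-y\|^2\le\mathbb E\|X_t-y\|^2-2a\big(\phi_t-\mathbb Ef(y)\big)+2a\kappa.\tag{12}$$

*Proof:* For Skip-Ring, apply Lemma 1 to one round. We have $\mathbb E\psi=af$, and Jensen's inequality gives $\mathbb ES\le30a\eta\big((1+qn)k^2+d\sigma^2\big)\le2a\kappa$.

For Skip-Rand-Ring, let $V_{t+1}$ be the node at hop $t+1$ and put $G_0^2=k^2+d\sigma^2$. Then
$$\mathbb E\|X_{t+1}-y\|^2\le\mathbb E\|X_t-y\|^2-2\eta q\,\mathbb E\big[f_{V_{t+1}}(X_t)-f_{V_{t+1}}(y)\big]+q\eta^2G_0^2.\tag{13}$$
It suffices to show that $|\mathbb Ef_{V_{t+1}}(X_s)-\mathbb Ef(X_s)|\le3\eta G_0^2$ for $s\le t$. Condition on the past up to the start of the round containing hop $t+1$, and count hops from there. Only the case $1\le s\le t<n$ needs proof. We adapt the swapping argument from amplification by shuffling [16].

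Let $\mathsf P$ be the joint law of $V=V_{t+1}$, the first $s$ nodes, their skip indicators, and their noisy subgradients. Define $\mathsf Q$ on the same variables as follows. Draw $I$ uniformly from $\{1,\dots,n\}$ and, if $I\le s$, use the loss of $V$ at hop $I$. Under $\mathsf Q$, the nodes whose losses are used form a uniform sequence of $s$ distinct nodes, independent of $V$. Hence $\mathbb E_{\mathsf Q}f_V(X_s)=\mathbb Ef(X_s)$.

The likelihood ratio is
$$\frac{\mathrm d\mathsf Q}{\mathrm d\mathsf P}=1+\frac1n\sum_{i\le s}(R_i-1).$$
Here $R_i=1$ at a skipped hop. Otherwise, $R_i$ is the ratio of two Gaussian densities with covariance $\sigma^2I_d$ whose means differ by at most $2k$. Given the nodes, the terms $R_i-1$ are martingale differences under $\mathsf P$, with variance at most $q(\mathrm e^{4k^2/\sigma^2}-1)\le q$. Thus $\chi^2(\mathsf Q\|\mathsf P)\le q/n$. Cauchy–Schwarz, applied to $f_V(X_s)-f_V(\mathbb EX_s)$, gives
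$$|\mathbb Ef_V(X_s)-\mathbb Ef(X_s)|\le k\sqrt{q\operatorname{Var}(X_s)/n}.$$
Insert this in (13) with $t=s$ and $y=\mathbb EX_s$, and use Jensen's inequality:
$$\operatorname{Var}X_{s+1}\le\operatorname{Var}X_s+2\eta qk\sqrt{q\operatorname{Var}(X_s)/n}+q\eta^2G_0^2.$$
Induction gives $\operatorname{Var}X_s\le9sq\eta^2G_0^2$ within the round. The bias is therefore at most $3\eta G_0^2$. ∎

Taking $y=\mathbb EX_t$ and $y=X_s$ in (12) gives
$$\operatorname{Var}X_t\le2at\kappa,\qquad\mathbb E\|X_{s+j}-X_s\|^2\le2aj(\phi_s+\kappa).\tag{14}$$

Next we use the suffix averages of [3]. For $1\le j\le t+1$, let $A_j(t)=\frac1j\sum_{i=t-j+1}^t\phi_i$. Summing (12) with $y=X_{t-j}$ gives $A_j(t)\le A_{j+1}(t)+\kappa/j$ for $j\le t$. Summing it with a deterministic $y$ gives $A_{t+1}(t)\le F_{at}(x)+\kappa$. Moreover, Lipschitz continuity gives $|\phi_{i+1}-\phi_i|\le\nu\kappa$, so $\phi_t\le A_j(t)+\kappa$ for $j\le\lceil1/\nu\rceil$. It follows that
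$$A_j(t)\le F_{at}(x)+\kappa\Big(2+\log\frac{t+1}j\Big),\qquad\phi_t\le A_j(t)+\kappa\big(2+\log(1+\nu j)\big).\tag{15}$$

### B. Coupling Two Tokens

We use reflection coupling [17] and a dominating scalar chain, as in [18]. A nonsmooth update can increase the distance between two tokens. The next lemma shows that sufficiently strong noise overcomes this, in any dimension.

**Lemma 5.** *Two tokens started at $x,x'$ and updated by the same $U$ nodes can be coupled so that they finally differ with probability at most*
$$C\left(\frac{1+\|x-x'\|^2/(\eta\sigma)^2}{1+U}\right)^{1/4}.$$

*Proof:* Take $\eta\sigma$ as the unit of length, so that $2\eta k\le1/2$. By monotonicity of subgradients, a subgradient step takes a distance $r>0$ to at most $\sqrt{r^2+1/4}$. It keeps equal points equal.

Generate the two noises by Brownian motions run for unit time, mirrored in the bisecting hyperplane until they meet and equal afterward. Their distance is a Brownian motion with variance $4$ per unit time, absorbed at zero. The projection does not increase it.

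The distance after $i$ updates is therefore at most $\varrho_i$, where $\varrho_0^2=\|x-x'\|^2+1/4$ and the chain evolves as follows. Run the absorbed motion from $\varrho_i$ for unit time. If it ends at $r>0$, set $\varrho_{i+1}=\sqrt{r^2+1/4}$; otherwise set $\varrho_{i+1}=0$.

Fix $\varrho_i=\varrho\ge1/2$. Let $R_t$ be the norm of a three-dimensional Brownian motion with variance $4t$ per coordinate, started at norm $\varrho$. Put $m(t)=\mathbb ER_t^{-5/2}$. By the reflection principle, the density of the absorbed motion at $r>0$ is $\varrho/r$ times the density of $R_1$. Since $(r^2+1/4)^{1/4}\le r^{1/2}+r^{-3/2}/16$,
$$\mathbb E\sqrt{\varrho_{i+1}}\le\varrho\big(\mathbb ER_1^{-1/2}+m(1)/16\big).$$
On $\mathbb R^3$ the Laplacian of $\|y\|^{-1/2}$ is $-\frac14\|y\|^{-5/2}$, also in the sense of distributions. The heat equation gives
$$\mathbb ER_1^{-1/2}=\varrho^{-1/2}-\tfrac12\int_0^1m(t)\,\mathrm dt.$$

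To compare $m(t)$ with $m(1)$, use $r^{-5/2}=c_1\int_0^\infty\lambda^{1/4}\mathrm e^{-\lambda r^2}\mathrm d\lambda$ and
$$\mathbb E\mathrm e^{-\lambda R_t^2}=(1+8\lambda t)^{-3/2}\,\mathrm e^{-\lambda\varrho^2/(1+8\lambda t)}.$$
The substitution $\mu=\lambda/(1+8\lambda t)$ gives
$$m(t)=c_1\int_0^{1/(8t)}\mu^{1/4}(1-8\mu t)^{-3/4}\mathrm e^{-\mu\varrho^2}\mathrm d\mu.$$
Under the probability density proportional to $\mu^{1/4}$ on $[0,1/8]$, the increasing function $(1-8\mu)^{-3/4}$ has mean at most $5$. It is negatively correlated with the decreasing function $\mathrm e^{-\mu\varrho^2}$. Hence
$$m(1)\le5c_1\int_0^{1/8}\mu^{1/4}\mathrm e^{-\mu\varrho^2}\mathrm d\mu\le5m(t),\qquad0<t\le1.$$
Jensen's inequality gives $m(1)\ge(\varrho^2+12)^{-5/4}$. Combining these estimates,
$$\mathbb E\sqrt{\varrho_{i+1}}\le\sqrt\varrho-\big(\tfrac1{10}-\tfrac1{16}\big)\varrho\,m(1)\le\sqrt\varrho-c\varrho^{-3/2}.$$

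Thus $\mathbb E\sqrt{\varrho_i}\le\sqrt{\varrho_0}$ and $\sum_i\mathbb E[\varrho_i^{-3/2};\varrho_i>0]\le C\sqrt{\varrho_0}$. By Hölder's inequality,
$$\Pr[\varrho_i>0]^4\le\mathbb E[\varrho_i^{-3/2};\varrho_i>0]\,\big(\mathbb E\sqrt{\varrho_i}\big)^3.$$
Sum over $0\le i\le U$. Since zero is absorbing, $(1+U)\Pr[\varrho_U>0]^4\le C\varrho_0^2$. ∎

### C. Main Part of the Proof

Put $\Lambda_*=\log(2+d+qn)\ge1$ and $u_m(x)=\mathbb E[f(X_m)\mid X_0=x]$. We show that there is an absolute constant $A$ such that, whenever $m$ steps form a positive whole number of rounds,
$$u_m(x)\le A\,F_{am}(x)+10A\,\kappa\Lambda_*\qquad\text{for all }x\in\mathcal W.\tag{16}$$
The proof is by induction on $m$.

Let $w$ be the number of steps in $\lceil1/(qn)\rceil$ rounds, so that $1\le\nu w\le1+qn$. Let $\alpha\le1/8$ be a small absolute constant. Below, $C_\alpha$ may depend on $\alpha$, but $C$ does not. Define
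$$\mathcal L=F_{am}(x)+\kappa\Lambda_*,\qquad\theta=\eta\sigma^2,\qquad J=\Big\lfloor\frac{\alpha m\theta}{w\mathcal L}\Big\rfloor.$$
We have $\theta\le\kappa\le\mathcal L$ and $\kappa/\theta\le16d+qn$. Hence
$$\kappa\log(\mathcal L/\theta)\le\mathcal L+\kappa\log(\kappa/\theta)\le C\mathcal L.$$

If $J=0$, then $\nu m\le(1+qn)\mathcal L/(\alpha\theta)$. In this case (15) with $j=m+1$ gives $u_m(x)\le C_\alpha\mathcal L$, which covers the base of the induction.

Suppose $J\ge1$. Then $w\le Jw\le\alpha m$ and $\nu m\ge1/\alpha$. Apply the second inequality of (15) to consecutive windows of length $w$, and then the first to their union:
$$\frac1J\sum_{i=0}^{J-1}\phi_{m-iw}\le A_{Jw}(m)+C\kappa\Lambda_*\le C_\alpha\mathcal L.$$
So some multiple $j<Jw$ of $w$ satisfies $\phi_{m-j}\le C_\alpha\mathcal L$. The same argument on the first $\lfloor m/(4w)\rfloor$ windows gives a multiple $s\le m/4$ of $w$ with $\phi_s\le C\mathcal L$. By (14),
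$$\mathbb E\|X_{s+j}-X_s\|^2\le Caj\mathcal L\le C\alpha\nu m(\eta\sigma)^2.$$

Choose a multiple $m'$ of $w$ in $[m/4,m/2]$. Start two tokens from $X_{s+j}$ and $X_s$, and run them for $m-m'-s-j\ge m/8$ steps. Use the same fresh node orders and skip indicators for both, and couple the noises by Lemma 5. All these times are round boundaries. The resulting tokens $X,X'$ therefore have the laws of $X_{m-m'}$ and $X_{m-m'-j}$.

The number of updates is binomial with mean at least $\nu m/8$ and is independent of the starting pair. Lemma 5 and Jensen's inequality give
$$\Pr[X\ne X']\le C\Big(\frac{1+\alpha\nu m}{\nu m}\Big)^{1/4}\le C\alpha^{1/4}.$$
Fix $\alpha$ so that this is at most $1/18$. Since $u_{m'}\ge0$,
$$u_m(x)=\mathbb Eu_{m'}(X)\le\phi_{m-j}+\mathbb E[u_{m'}(X);X\ne X'].$$

Let $y=\operatorname{prox}_{am}x$. Summing (12) gives
$$\|\mathbb EX-y\|^2\le\|x-y\|^2+2am(f(y)+\kappa)\le2am\mathcal L.$$
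Consequently
$$F_{am'}(X)\le f(y)+\frac{2\|X-y\|^2}{am}\le9\mathcal L+\frac{4\|X-\mathbb EX\|^2}{am}.$$
By (14), the last term has mean at most $8\kappa$. The induction hypothesis now yields
$$u_m(x)\le C_\alpha\mathcal L+A\Big(\frac{\mathcal L}2+8\kappa\Big)+\frac{10}{18}A\kappa\Lambda_*.$$
With $A=2C_\alpha$ this proves (16).

Now consider the dyadic rule, with $2^i\le h/n<2^{i+1}$. If $i=0$, apply (16) directly. Otherwise, apply (16) first to rounds $2^{i-1},\dots,2^i-1$. There $am\ge\zeta\sqrt{qh}/2$, so $F_{am}\le D^2/(\zeta\sqrt{qh})$. Apply (16) again to the remaining rounds, using $F_{am}\le f$. In both stretches $\eta\le2\zeta/\sqrt{qh}$, and Theorem 2 follows. ∎

## Appendix C: Proof of Proposition 1

We give one instance for each term. Segments are taken along the first coordinate axis, and $h$ is large.

**The term $D^2/\zeta$.** Under either rule, the sum of the rates over all updates has mean at most $3\zeta\sqrt{qh}$. Take $\mathcal W=[-D/2,D/2]$ and the two instances $f_v(x)=\beta(D/2\pm x)$, where $\beta=D/(12\zeta\sqrt{qh})\le k$. Runs with common randomness end at mean distance at most $6\beta\zeta\sqrt{qh}=D/2$. The two expected errors therefore sum to at least $\beta D/2=D^2/(24\zeta\sqrt{qh})$.

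**The term $\zeta d\sigma^2$.** Let $\mathcal W$ be the centered ball of radius $D/2$, let $f_v(x)=k\|x\|$, and put $m=\lceil d\sigma^2/(16k^2)\rceil\le d\sigma^2/(8k^2)$. With probability tending to one, the last $m$ rates lie in an interval $[\eta,\sqrt2\eta]$ with $\eta$ of order $\zeta/\sqrt{qh}$. Condition on such a skip pattern and on the token $x$ before these updates. Put $\xi=\sum\eta_iN_i$ and $S=\sum\eta_i(k+\|N_i\|)$.

If $\|x\|\ge D/4$, then $\|\tau_h\|\ge D/4-S$, which has mean at least $D/8$. Otherwise no projection occurs unless $S>D/4$, and so
$$\|\tau_h\|\ge\|x-\xi\|-\sqrt2\eta km-8S^2/D.$$
By symmetry, $\mathbb E\|x-\xi\|\ge\mathbb E\|\xi\|\ge\eta\sigma\sqrt{2md/\pi}$. Also $\sqrt2km\le\frac12\sigma\sqrt{md}$. The conditional error is thus at least $\eta d\sigma^2/16-O(1/h)$.

**The term $\zeta qnk^2$ for Skip-Ring.** For $n<4$ this term is dominated by the previous one. Otherwise take $\mathcal W=[0,D]$, with $f_v(x)=-kx$ for the last $\lfloor n/4\rfloor$ nodes and $f_v(x)=kx$ for the others. Then $f(x)\ge kx/2$ and $\min f=0$.

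Over the updates in the last $\lfloor n/4\rfloor$ hops, put $\xi=\sum\eta_i(k-N_{i,1})$ and $S=\sum\eta_i|k-N_{i,1}|$. If the projection onto $D$ is never used in these updates, then $\tau_h\ge\xi$. If it is used, then $\tau_h\ge D-S$. In both cases $\tau_h\ge\xi-S^2/D$.

For $h\ge2n$ and either rule, Jensen's inequality gives $\mathbb E\xi\ge q\lfloor n/4\rfloor k\zeta/\sqrt{1+qh}$, and Cauchy–Schwarz gives $\mathbb ES^2\le Cn^2\zeta^2(k^2+\sigma^2)/h$. Hence
$$\mathbb Ef(\tau_h)\ge\frac{\zeta q\lfloor n/4\rfloor k^2}{2\sqrt{1+qh}}-\frac{Ckn^2\zeta^2(k^2+\sigma^2)}{Dh}.\tag{17}$$
Taking the largest of the applicable bounds completes the proof. ∎
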